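\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{From Local to Global Periodic Feedback Stabilization\\
of Nilpotent and Feedforward Systems with Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global stabilization is reduced to local stabilization for smooth control-affine systems on $\R^n$ which satisfy the strong accessibility rank condition and have a feedforward form with no exponentially unstable diagonal block. This class contains all accessible nilpotent systems with complete analytic vector fields and an equilibrium at the origin. If $n\geq4$, any continuous time-periodic feedback which stabilizes the origin locally agrees, near the origin, with a continuous time-periodic state feedback which stabilizes it globally. The global feedback has arbitrarily small amplitude, and its period is a multiple of the given one. If $n\leq3$, the same holds when the linearization is controllable, and otherwise after $4-n$ integrators are appended. Neither growth conditions nor homogeneity are required, and Brockett's condition may fail.

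\medskip\noindent
\emph{Keywords:} Systems with drift; Global stabilization; Periodic feedback; Nilpotent systems; Forwarding; Bounded controls.
\end{abstract}

\section{Introduction}
This paper is concerned with the global stabilization of systems
\begin{equation}
\Sigma:\qquad \dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i=:f^u(x),
\end{equation}
in which $x\in\R^n$, $u\in\R^m$, the vector fields are smooth (that is, $C^\infty$), and $f_0(0)=0$. The case of main interest is that in which Brockett's condition~\cite{BRO83} is violated. A continuous stabilizing state feedback must then depend on time.

For driftless systems satisfying the Lie algebra rank condition, smooth periodic global stabilizers were constructed by Coron~\cite{COR92}. In the presence of a general drift, the corresponding theorem~\cite{COR95} is local; it is recalled in Section~\ref{sec:main}. Explicit time-varying laws are available for particular models and bracket structures, see for example~\cite{ACP19,ZUY19}.

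Global results are provided by the theory of feedforward systems~\cite{TEE96,MAZ96,JAN96}. It relies on a stabilizable linearization or on conditions of the Jurdjevic--Quinn type, and has been extended to certain degenerate systems such as nonlinear chains of integrators~\cite{MAZ97,LIN98}. In each case, the local behaviour of the system has to be of a prescribed kind. A local controller can also be united with a global one~\cite{PRI99}, but this presupposes that a global stabilizer is known.

Michalska and Torres-Torriti~\cite{MIC03} considered strongly controllable systems whose vector fields are analytic, complete, and generate a nilpotent Lie algebra. At each sampled state $x$, their method selects a piecewise constant control $\bar u$ which decreases a function $V$ over a horizon $T$. Their main theorem gives uniform asymptotic stability of the sampled loop, provided that $\bar u$ is bounded by $C\|x\|$. Proposition~\ref{prop:lin} below shows that this proviso forces the linearization to be controllable. The theorem therefore does not reach systems which violate Brockett's condition.

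The results obtained here are the following.
\begin{itemize}
\item For nilpotent systems, strong controllability is weakened to the rank condition. The decrease of $V$ and the linear bound are replaced by the existence of a \emph{local} continuous periodic stabilizer, which is also necessary for the conclusion. That conclusion is global uniform asymptotic stability under a continuous periodic state feedback, without sampling, which respects any prescribed amplitude bound and equals the local law near the origin (Theorem~\ref{thm:main}). The feedback is static if $n\geq4$ or if the linearization is controllable, hence in every case covered by the theorem of~\cite{MIC03}. In the remaining cases it uses $4-n$ integrators.
\item The theorem holds beyond the nilpotent class, for all smooth feedforward systems satisfying hypotheses H1 and H2 of Section~\ref{sec:def}. In contrast with the forwarding designs above, the local stabilizer is arbitrary.
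\item For analytic systems in this class with $n\geq4$, global stabilization with finite settling time follows from Sussmann's bracket condition at the origin. It also follows if nearby states can be steered to the origin in small time by small controls with a bounded number of switchings (Corollary~\ref{cor:ft}). For these systems, Coron's local finite-time stabilizers thus become global.
\end{itemize}

Several known ideas enter the proof. Working along a periodic trajectory with controllable linearization is Coron's return method~\cite{COR92}. The global stabilization of such a trajectory by forwarding is due to Mazenc and Praly~\cite{MAZ00}. The plan of first bringing the state near a curve, and then steering that curve in general position when $n\geq4$, comes from the local construction in~\cite{COR95}. The use of periodic time dependence to unite controllers appears in~\cite{PRI99}. The new step is Proposition~\ref{prop:transfer}, which contracts an arbitrarily large compact set while keeping the origin at rest. It rests on the observation that a global stabilizer of a \emph{different} trajectory, when switched off near the origin, compresses every compact set towards one fixed curve.

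\section{Problem Definition and Assumptions}\label{sec:def}
\textbf{Problem.} \emph{Given a local stabilizer for $\Sigma$ and $\eps>0$, find a global stabilizer which is bounded by $\eps$ and coincides with the local one near the origin.}

\medskip
A \emph{local stabilizer} is a continuous map $k(t,x)$, defined for $t\in\R$ and $x$ near $0$, periodic in $t$, with $k(t,0)=0$, which makes the origin uniformly asymptotically stable for $\dot x=f^{k(t,x)}(x)$. Time-invariant laws are included. It is a \emph{global stabilizer} if it is defined on $\R\times\R^n$ and the solutions are bounded and tend to $0$, uniformly with respect to the initial time and to initial states in compact sets. Closed-loop solutions need not be unique, and every statement refers to all of them.

States are measured in the Euclidean norm $\|\cdot\|$ and control values in the maximum norm $|\cdot|$. The open ball of radius $r$ about the origin is $B_r$. The trajectory issued from $x$ under an open-loop control $u$ is $x^o(t,x,u)$. The Lie algebra generated by $f_0,\dots,f_m$ is $L$, its ideal generated by $f_1,\dots,f_m$ is $L^0$, and their spaces of values at $x$ are $L_x$ and $L^0_x$. Two hypotheses are made.
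\begin{itemize}
\item[H1.] After a smooth global change of coordinates which preserves the origin, $\Sigma$ has the feedforward form
\begin{equation}\label{eq:ff}
\dot x_j=M_jx_j+h_j(x_1,\dots,x_{j-1},u),\qquad x_j\in\R^{n_j},\quad j=1,\dots,d,
\end{equation}
where the constant matrices $M_j$ have no eigenvalue with positive real part.
\item[H2.] $L^0_x=\R^n$ for every $x\in\R^n$.
\end{itemize}
By putting each $M_j$ in real block triangular form and subdividing the blocks, it can be assumed that every $M_j$ is either Hurwitz or skew-symmetric. These coordinates are used in the construction of the feedback. Successive integration of~\eqref{eq:ff} shows that solutions exist for all positive and negative times when the control is bounded. They are uniformly bounded when the initial state, the time and the control range over bounded sets.

\section{Basic Facts and Preliminary Results}
The first two propositions relate this setting to that of~\cite{MIC03}, where strong controllability gives $L_x=\R^n$ for all $x$. Triangular forms of nilpotent systems are classical, see~\cite{KAW88}; the global version needed here is derived for completeness.

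\begin{prop}\label{prop:nil}
Let $f_0,\dots,f_m$ be analytic and complete, with $L$ nilpotent and $L_x=\R^n$ for all $x$. Then H2 holds, and H1 holds with $n_j=1$ and $M_j=0$.
\end{prop}
\begin{proof}
Being nilpotent and finitely generated, $L$ is finite dimensional. By Palais' theorem~\cite[p.~95]{PAL57}, it is the algebra of infinitesimal generators of an action on $\R^n$ of a connected, simply connected nilpotent Lie group $G$. The orbits are open, so the action is transitive. The isotropy group $H$ of the origin is connected because $G/H=\R^n$ is simply connected.

There are closed connected subgroups $H=H_n\subset\dots\subset H_0=G$, each normal and of codimension one in the next, and elements $X_j$ of the Lie algebra of $H_{j-1}$, such that
\[
(x_1,\dots,x_j)\mapsto \exp(x_1X_1)\cdots\exp(x_jX_j)H_j
\]
is a diffeomorphism of $\R^j$ onto $G/H_j$ for each $j$. These are the coordinates of a weak Malcev basis~\cite[Sections 1.1, 1.2]{CG90}. The projection $G/H\to G/H_j$ is equivariant and deletes $x_{j+1},\dots,x_n$. Hence the $j$-th component of any field in $L$ is independent of these variables. The map $gH_j\mapsto g\exp(sX_j)H_j$ is well defined, commutes with the action, and translates $x_j$ by $s$. That component is therefore independent of $x_j$ as well, which proves H1.

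Since $L=L^0+\R f_0$ and $f_0(0)=0$, the values of $L^0$ at the origin span $\R^n$. The ideal $L^0$ is invariant under the transitive group $G$, so H2 follows.
\end{proof}

The proof of the stability theorem in~\cite{MIC03} is based on the two inequalities~\eqref{eq:old} below.

\begin{prop}\label{prop:lin}
Let $\Sigma$ be as in Proposition~\ref{prop:nil}, let $V\geq0$ be of class $C^2$ with $V(0)=0$, and let $T,c,C>0$. Suppose that for each $x$ near $0$ there is a control $\bar u$ on $[0,T]$ with
\begin{equation}\label{eq:old}
|\bar u(t)|\leq C\|x\|,\qquad V(x^o(T,x,\bar u))-V(x)\leq-c\|x\|^2 .
\end{equation}
Then the linearization $\dot\xi=A\xi+Bv$ at the origin is controllable. In particular, $\Sigma$ has a linear local stabilizer.
\end{prop}
\begin{proof}
Write $V(x)=Q(x)+o(\|x\|^2)$ with a quadratic form $Q\geq0$. Fix $\xi$, apply~\eqref{eq:old} at $x=\delta\xi$, and let $\delta\to0$. Along a subsequence, $\bar u/\delta$ has a weak-$*$ limit $v$ in $L^\infty$. By Gronwall's lemma $x^o=O(\delta)$ on $[0,T]$, so $x^o(T,x,\bar u)/\delta$ tends to the state $\xi^+$ which the linearization reaches from $\xi$ under $v$. Thus $Q(\xi^+)\leq Q(\xi)-c\|\xi\|^2$. Iteration yields, from any initial state, a trajectory of the linearization with $\sum_j\|\xi(jT)\|^2<\infty$.

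The matrix $A$ is nilpotent by Proposition~\ref{prop:nil}. If $(A,B)$ were uncontrollable, the Hautus test would give a row vector $p\neq0$ with $pA=0$ and $pB=0$. Then $p\,\xi(t)$ would be constant along every trajectory, a contradiction.
\end{proof}

A local stabilizer will be used through the following converse Lyapunov theorem.

\begin{thm}[Kurzweil~\cite{KUR63}; see also~\cite{BAC05}]\label{thm:kur}
Let the origin be locally uniformly asymptotically stable for a differential equation with continuous, $T$-periodic right-hand side. Then there is a smooth $T$-periodic function $V(t,x)$, defined for $x$ near $0$, such that $V(t,0)=0$, while $V>0$ and $\dot V<0$ for $x\neq0$.
\end{thm}

A control on $[0,\tau]$ is called \emph{regular at $x$} if the linearization of $\Sigma$ along the resulting trajectory from $x$ is controllable on $[0,\tau]$. The next statement is a simple version of results of Sontag~\cite{SON92} and Coron~\cite{COR94}.

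\begin{prop}\label{prop:reg}
Assume H1 and H2. Let $K\subset\R^n$ be compact and let $\tau,\delta>0$. There are controls $w,w_1,\dots,w_N\in C^\infty_c((0,\tau);\R^m)$, with $|w|\leq\delta$, such that for every $x\in K$ the map
\[
\R^N\ni\mu\mapsto x^o\Big(\tau,x,w+\sum_{l=1}^N\mu_lw_l\Big)
\]
has rank $n$ at $\mu=0$.
\end{prop}
\begin{proof}
Partition $[0,\tau]$ into $m+1$ measurable sets, each of which meets every subinterval in positive measure. Let $w^*$ take on these sets the values $0,\delta e_1,\dots,\delta e_m$, where the $e_i$ form the standard basis of $\R^m$. Suppose that $w^*$ is not regular at some $x$. Along its trajectory $x(t)$ there is then a nonzero solution $p(t)$ of the adjoint equation with $p(t)f_i(x(t))\equiv0$ for $1\leq i\leq m$.

If a smooth field $g$ satisfies $p(t)g(x(t))\equiv0$, differentiation gives $p(t)[f^{w^*(t)},g](x(t))=0$ almost everywhere. For each value $v$ of $w^*$, the continuous function $p(t)[f^v,g](x(t))$ thus vanishes on a dense set, and hence identically. So $p(t)[f_i,g](x(t))\equiv0$ for $0\leq i\leq m$. By induction $p(0)$ annihilates $L^0_x$, contrary to H2.

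The controllability Gramian is continuous in the initial state and in the control, when controls bounded by $\delta$ carry the $L^1$ topology. It therefore remains positive definite on $K$ for some approximation $w\in C_c^\infty$ of $w^*$ with $|w|\leq\delta$. The density of $C_c^\infty$ and a finite covering of $K$ provide the $w_l$.
\end{proof}

\section{Design of the Auxiliary Control Laws}
In this section H1 and H2 hold, $\eps>0$ is fixed, and $k_0$ is a local stabilizer of period $T$. Let $V$ be given by Theorem~\ref{thm:kur}. Choose $\rho_0>0$ such that the properties of $V$, and the bound $|k_0|\leq\eps$, hold for $\|x\|\leq\rho_0$. Fix $0<c_0<\min\{V(t,x)\,|\,\|x\|=\rho_0\}$ and put
\[
D(c)=\{(t,x)\,|\,\|x\|<\rho_0,\ V(t,x)<c\},\qquad 0<c\leq c_0 .
\]
Each $D(c)$ contains a set $\R\times B_r$, and each $\R\times B_r$ contains some $D(c)$. On the boundary of $D(c)$ one has $V=c$ and $\|x\|<\rho_0$.

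The first auxiliary law stabilizes a small periodic trajectory instead of the origin.

\begin{prop}\label{prop:orbit}
Let $\rho,\delta>0$. There are a multiple $T_1$ of $T$, a smooth $T_1$-periodic control $\bar u$ with $|\bar u|\leq\delta$, and a corresponding $T_1$-periodic trajectory $\gamma$ in $B_\rho$, such that $\bar u$ is regular at $\gamma(0)$ on $[0,T_1]$. Moreover, for some $\tau_0>0$, a smooth control $u^{\rm in}$ on $[0,\tau_0]$ with $|u^{\rm in}|\leq\delta$ steers $0$ to $\gamma(\tau_0)$ within $B_\rho$.
\end{prop}
\begin{proof}
Decrease $\rho$ so that $|k_0|\leq\delta$ on $B_\rho$. Choose $\rho'<\rho$ such that solutions under $k_0$ starting in $B_{\rho'}$ remain in $B_\rho$ and tend to $0$. Take $\tau_0<T$ so small that trajectories with $|u|\leq\delta$ starting in $B_{\rho'/2}$ stay in $B_{\rho'}$ for a time $\tau_0$. Apply Proposition~\ref{prop:reg} with $K=\{0\}$, duration $\tau_0$ and bound $\delta/2$. Put $u^{\rm in}=w$ and $y=x^o(\tau_0,0,w)$.

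By the implicit function theorem, each $x$ in an open neighbourhood $U\subset B_{\rho'/2}$ of $0$ is steered to $y$ by a control $w^x\in C^\infty_c((0,\tau_0);\R^m)$ which is regular at $x$ and bounded by $\delta$. A solution under $k_0$ starting from $y$ at time $\tau_0$ stays in $B_\rho$ and lies in $U$ at some time $T_1\in T\N$. Approximate its control in $L^1$ by an element of $C^\infty_c((\tau_0,T_1);\R^m)$ bounded by $\delta$. If the approximation is close enough, the new trajectory stays in $B_\rho$ and ends at a point $x'\in U$. The control $w^{x'}$, followed by this approximation and repeated periodically, is the required $\bar u$.
\end{proof}

\begin{prop}\label{prop:forw}
Let $\gamma$ be a $T_1$-periodic trajectory of a smooth $T_1$-periodic control $\bar u$ which is regular at $\gamma(0)$ on $[0,T_1]$, and let $\delta>0$. There are smooth $T_1$-periodic functions $k_1$ and $W$ on $\R\times\R^n$ such that $|k_1(t,x)-\bar u(t)|\leq\delta$, $k_1(t,\gamma(t))=\bar u(t)$, and, under the feedback $k_1$,
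\begin{equation}\label{eq:W}
W(t,\gamma(t))=0,\qquad W(t,x)\geq\|x-\gamma(t)\|^2,\qquad \dot W\leq-\|x-\gamma(t)\|^2 .
\end{equation}
\end{prop}
\begin{proof}
This is a forwarding result of the kind proved in~\cite{MAZ00}. A proof under H1 is given in Appendix~\ref{app:A}.
\end{proof}

By~\eqref{eq:W} and periodicity, solutions under $k_1$ approach $\gamma$ uniformly with respect to the initial time and to initial states in compact sets. However, $k_1$ generally moves the origin, and so cannot simply be patched with $k_0$.

Call $\ell(t,x)$, defined for $t$ in a compact interval and $x\in\R^n$, a \emph{transfer law} if it is continuous apart from finitely many jump times, is locally Lipschitz in $x$ uniformly in $t$, and satisfies
\[
|\ell(t,x)|\leq\eps,\qquad \ell(t,0)=0 .
\]
Transfer laws can be shifted in time and concatenated.

\begin{prop}\label{prop:transfer}
Suppose that $n\geq4$, or that the linearization at the origin is controllable. For every compact $K\subset\R^n$ and every $\rho>0$, there is a transfer law whose flow carries $K$ into $B_\rho$ at the final time.
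\end{prop}
\begin{proof}
If the linearization is controllable, it suffices to apply Proposition~\ref{prop:forw} with $\gamma=0$, $\bar u=0$, $\delta=\eps$, and to use $k_1$ on a long interval.

Let $n\geq4$. Choose $c$ and $\rho'$ so that
\[
\R\times B_{2\rho'}\subset D(c)\subset\R\times B_\rho .
\]
Propositions~\ref{prop:orbit} and~\ref{prop:forw}, with radius $\rho'$ and $\delta=\eps/2$, give $\gamma$, $u^{\rm in}$, $\tau_0$ and $k_1$, with $|k_1|\leq\eps$.

\medskip\noindent\underline{(1) Compression towards a curve.}
Let $\Phi_s$ be the flow under $k_1$ from time $-s$ to time $0$, and put $a(s)=\Phi_s(0)$ for $s\geq0$. The curve $a$ is smooth, $a(0)=0$, and $a(s)$ tends to $a(\infty):=\gamma(0)$. Hence
\[
S=\{a(s)\,|\,0\leq s\leq\infty\}
\]
is compact. We claim that, for any open set $\mathcal N\supset S$, some transfer law carries $K$ into $\mathcal N$.

Choose $s_0$ with $\Phi_{s_0}(K)\subset\mathcal N$. Then choose $r_0>0$ with $\Phi_s(\overline B_{r_0})\subset\mathcal N$ for all $s\in[0,s_0]$. On $[-s_0,0]$ use the law $\chi_0(x)k_1(t,x)$, where $\chi_0:\R^n\to[0,1]$ is smooth, vanishes at $0$ and equals $1$ outside $B_{r_0}$. A solution from $K$ which never meets $\overline B_{r_0}$ ends in $\Phi_{s_0}(K)$. Any other solution meets that ball for the last time at some instant $-s$, and ends in $\Phi_s(\overline B_{r_0})$. This proves the claim.

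It remains to find a transfer law which carries $S$ into $B_\rho$. By continuity of its flow, it will do the same for an open set $\mathcal N\supset S$, and concatenation will finish the proof.

\medskip\noindent\underline{(2) A family of laws.}
By cutting off and mollifying $k_0$, choose a smooth $T$-periodic law $k^-$ on $\R\times\R^n$, with $|k^-|\leq\eps$ and $k^-(t,0)=0$, under which $\dot V<0$ on the boundary of $D(c)$. Then $D(c)$ is forward invariant under $k^-$.

Let $k^+(t,x)$ equal $u^{\rm in}(t)$ for $0\leq t<\tau_0$ and $k_1(t,x)$ for $t\geq\tau_0$. Its trajectory from the origin stays in $B_{\rho'}$. Fix $R$ with $S\subset B_{R-1}$, and fix $\tau>\tau_0$ such that $k^+$ carries $\overline B_R$ into $B_\rho$ at time $\tau$.

Let $h>0$ be so small that no trajectory with $|u|\leq\eps$ starting in $B_{\rho'}$ leaves $B_{2\rho'}$ within time $h$. Let $\theta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[h,\infty)$. For $\sigma\in[-h,\tau]$ and $t\in[0,\tau]$ set
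\[
k^\sigma(t,x)=(1-\theta(t-\sigma))\,k^+(t,x)+\theta(t-\sigma)\,k^-(t,x),
\]
and let $\phi^\sigma_t$ be the corresponding flow from time $0$. The values $\sigma=-h$ and $\sigma=\tau$ give $k^-$ and $k^+$, respectively. The trajectory $\phi^\sigma_t(0)$ lies in $B_{\rho'}$ for $t\leq\sigma$, in $B_{2\rho'}$ for $t\leq\sigma+h$, and its graph lies in $D(c)$ thereafter. Thus $\phi^\sigma_\tau(0)\in B_\rho$ for all $\sigma$. By compactness there is $r\in(0,1)$ such that
\begin{equation}\label{eq:ends}
\phi^\sigma_\tau(B_{3r})\subset B_\rho\quad\text{for all }\sigma\in[-h,\tau],
\qquad \phi^\tau_\tau(\overline B_R)\subset B_\rho .
\end{equation}

\medskip\noindent\underline{(3) A shell in which $S$ is a smooth curve.}
By Sard's theorem, $s\mapsto\|a(s)\|$ has a regular value in $(r,2r)$ different from $\|a(\infty)\|$. The preimage of a small closed interval about this value is compact in $(0,\infty)$. Consequently, for $\varrho$ in some open interval $I\subset(r,2r)$, the points of $S$ of norm $\varrho$ are given by finitely many smooth functions $b_i(\varrho)$, possibly none.

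Two of these functions either agree on $I$ or differ at every point of a subinterval. After shrinking $I$ finitely many times and discarding repetitions, the $b_i(\varrho)$ are distinct for each $\varrho\in I$. Also $b_i'\neq0$, since $\|b_i(\varrho)\|=\varrho$. Fix $r_1<r_2$ in $I$ and a smooth function $\sigma:\R^n\to[-h,\tau]$ with
\[
\sigma(x)=-h\ \text{ for }\|x\|\leq r_1,\qquad \sigma(x)=\tau\ \text{ for }\|x\|\geq r_2 .
\]

\medskip\noindent\underline{(4) Trajectories issued from $S$.}
The initial point $x$ will be steered by $k^{\sigma(x)}$, after a short preliminary motion which serves to separate the trajectories. Let $\chi:\R^n\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi(x)=1$ for $\|x\|\geq r$. Apply Proposition~\ref{prop:reg} to the set $S$, with bound $\eps/2$, on an interval $[-\tau_1,0]$. Let $E_t(x,\mu)$ be the state at time $t$ reached from $x$ at time $-\tau_1$ under the open-loop control
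\begin{equation}\label{eq:pre}
\chi(x)w(t)+\sum_{l=1}^N\mu_lw_l(t).
\end{equation}
The duration $\tau_1$ is chosen first, so small that $E=E_t(\cdot,0)$ satisfies
\begin{equation}\label{eq:near}
\|E(x)-x\|<r,\qquad\|DE(x)-\mathrm{Id}\|<\tfrac12\qquad(x\in\overline B_R)
\end{equation}
for all $t\in[-\tau_1,0]$ and every $w$ bounded by $\eps/2$. This is possible because the equation and its variational equation have bounds independent of $w$.

Let $\eta\geq0$ be smooth and positive exactly where $\|x\|>r$. For an affine map $\lambda:\R^n\to\R^N$ define
\[
G^\lambda_t(x)=
\begin{cases}
E_t\big(x,\eta(x)\lambda(x)\big),&-\tau_1\leq t\leq0,\\[1mm]
\phi_t^{\sigma(x)}\big(G_0^\lambda(x)\big),&0<t\leq\tau .
\end{cases}
\]
Restrict $\lambda$ to an open ball $\Lambda$ about zero in the space of affine maps, so small that:
\begin{itemize}
\item $G^\lambda_t$ satisfies~\eqref{eq:near} for $t\leq0$;
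\item the control~\eqref{eq:pre} with $\mu=\eta(x)\lambda(x)$ is bounded by $\eps$ for $x\in S$;
\item $\partial_\mu E_0(x,\eta(x)\lambda(x))$ is onto for $x\in S$ with $\|x\|\geq r$.
\end{itemize}
For $x\in S$, the curve $t\mapsto G^\lambda_t(x)$ is a trajectory of $\Sigma$. Its control $u(t,x)$ is bounded by $\eps$, is Lipschitz in $x$ uniformly in $t$, and is continuous except possibly at $t=0,\tau_0$. Moreover $u(t,0)=0$ and $G^\lambda_t(0)=0$. If $\|x\|\leq r_2$, then $G^\lambda_0(x)\in B_{3r}$. If $\|x\|\geq r_2$, then $\sigma(x)=\tau$ and $G_0^\lambda(x)\in B_R$. By~\eqref{eq:ends},
\begin{equation}\label{eq:target}
G^\lambda_\tau(S)\subset B_\rho .
\end{equation}

\medskip\noindent\underline{(5) General position.}
The following fact is used twice. Let $P$ be a manifold of dimension less than $n$, and let $F:P\times\Lambda\to\R^n$ be smooth with $\partial_\lambda F$ onto. Then $F^{-1}(0)$ is a manifold of dimension less than $\dim\Lambda$, so its projection to $\Lambda$ is a null set. Thus $F(\cdot,\lambda)$ has no zero for almost every $\lambda$. Below, the parameter values $t=0,\tau_0,\tau$ and $s=0,\infty$ are treated as separate zero-dimensional pieces.

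For $t\in[0,\tau]$ write $G^\lambda_t(x)=\Psi_t(x,\eta(x)\lambda(x))$, where $\Psi_t(x,\mu)=\phi_t^{\sigma(x)}(E_0(x,\mu))$. At points $x\in S$ with $\|x\|>r$, the derivative $\partial_\mu\Psi_t$ is onto and $\eta(x)>0$.

First take
\[
F=G^\lambda_t(a(s))-G^\lambda_t(a(s')),\qquad\text{where }\|a(s)\|>r,\quad a(s')\neq a(s).
\]
An affine map can be varied arbitrarily at $a(s)$ with its value at $a(s')$ held fixed, so $\partial_\lambda F$ is onto. There are three parameters $t,s,s'$, and $3<n$. For almost every $\lambda$, no such pair of trajectories meets. On $\overline B_r$ the function $\sigma$ is constant, so $G^\lambda_t$ is injective on $S\cap\overline B_r$ by~\eqref{eq:near}. Hence, for almost every $\lambda$, all the maps $G^\lambda_t$ are injective on $S$.

Next take $F=DG^\lambda_t(b_i(\varrho))\,b_i'(\varrho)$, with the two parameters $t$ and $\varrho\in I$. Adding to $\lambda$ an affine map $\lambda_1$ which vanishes at $b_i(\varrho)$ changes $F$ by $\eta\,\partial_\mu\Psi_t\,D\lambda_1\,b_i'(\varrho)$. Again $\partial_\lambda F$ is onto, and $F$ never vanishes for almost every $\lambda$.

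Fix a $\lambda$ with both properties and drop it from the notation. There is $\kappa>0$ such that
\begin{equation}\label{eq:bilip}
\|G_t(x)-G_t(x')\|\geq\kappa\|x-x'\|\qquad(x,x'\in S,\ -\tau_1\leq t\leq\tau).
\end{equation}
For $t\leq0$ this follows from~\eqref{eq:near}. If it failed on $[0,\tau]$, there would be convergent sequences $t_j\to t$ and $x_j\neq x_j'$ in $S$ along which the ratio of the two norms tends to zero. By injectivity, $x_j$ and $x_j'$ have the same limit $x$. A limit $e$ of the unit vectors $(x_j-x_j')/\|x_j-x_j'\|$ then satisfies $DG_t(x)e=0$. If $\|x\|\notin[r_1,r_2]$, then $\sigma$ is constant near $x$ and $DG_t(x)$ is invertible. Otherwise $S$ coincides near $x$ with a single arc $b_i$, so $e$ is parallel to $b_i'(\|x\|)$. Both cases are contradictory.

\medskip\noindent\underline{(6) Passage to a feedback.}
By~\eqref{eq:bilip}, there is $C$ with $|u(t,x)-u(t,x')|\leq C\|G_t(x)-G_t(x')\|$ for $x,x'\in S$. Define, component by component, the truncated McShane extension
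\[
\ell_i(t,y)=\min\Big\{\eps,\ \min_{x\in S}\big(u_i(t,x)+C\|y-G_t(x)\|\big)\Big\}.
\]
It is bounded by $\eps$, Lipschitz in $y$, and continuous except possibly at $t=0,\tau_0$. It satisfies $\ell(t,G_t(x))=u(t,x)$ for $x\in S$, and in particular $\ell(t,0)=0$. Thus $\ell$ is a transfer law. By uniqueness its flow agrees with $G_t$ on $S$, and~\eqref{eq:target} completes the proof.
\end{proof}

\section{The Global Feedback and its Analysis}\label{sec:main}
The global feedback uses $k_0$ near the origin and $k_1$ far from it. In the region between them, a transfer law is applied once in every period.

\begin{thm}[Main theorem]\label{thm:main}
Let $\Sigma$ satisfy H1 and H2, as do the nilpotent systems of Proposition~\ref{prop:nil}. Let $k_0$ be a local stabilizer of period $T$, and let $\eps>0$.
\begin{itemize}
\item[(a)] Suppose that $n\geq4$, or that the linearization at the origin is controllable. Then $\Sigma$ has a global stabilizer $k$, whose period is a multiple of $T$, such that $|k|\leq\eps$ everywhere and $k=k_0$ on $\R\times B_r$ for some $r>0$. If $k_0$ is smooth, or smooth for $x\neq0$, then so is $k$.
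\item[(b)] If $n\leq3$, the conclusion of (a) holds for $\Sigma$ augmented by $\dot z=v$, with $z,v\in\R^{4-n}$, and for the local stabilizer $(u,v)=(k_0(t,x),-z)$.
\end{itemize}
\end{thm}
\begin{proof}
The augmented system has dimension four and satisfies H1 and H2, so only (a) needs proof.

\medskip\noindent\underline{(1) Construction.}
Propositions~\ref{prop:orbit} and~\ref{prop:forw} give $k_1$ and $W$, of period $T_1\in T\N$, with $|k_1|\leq\eps$. Let $\vartheta(x)\in[0,1]$ be smooth, compactly supported in $B_{\rho_0}$, and equal to $1$ whenever $(t,x)\in D(c_0)$ for some $t$. Put
\[
k_2=\vartheta k_0+(1-\vartheta)k_1 .
\]
Choose $\beta_0>\max\{W(t,x)\,|\,\|x\|\leq\rho_0\}$, and choose $\rho$ with $\R\times B_\rho\subset D(c_0)$. Proposition~\ref{prop:transfer} provides a transfer law $\ell$, on an interval $[0,\tau]$, which carries the compact set $K=\{x\,|\,W(0,x)\leq\beta_0\}$ into $B_\rho$. Its trajectories from $K$ remain in some ball $B_{R-1}$. Define
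\begin{equation}\label{eq:k}
k(t,x)=\big(1-\alpha(t)\omega(x)\big)k_2(t,x)+\alpha(t)\omega(x)\tilde\ell(t,x).
\end{equation}
Here $\tilde\ell$ is a mollification of $\ell$, and $\alpha$, $\omega$ are smooth functions with values in $[0,1]$ and compact supports in $(0,\tau)$ and $\R^n\setminus\{0\}$, respectively. Clearly $|k|\leq\eps$, and
\[
k-\ell=\alpha\omega(\tilde\ell-\ell)+(1-\alpha\omega)(k_2-\ell).
\]
Both $k_2$ and $\ell$ tend to zero as $x\to0$, uniformly in $t$. Take $\omega=1$ on $\overline B_R$ outside a small ball about the origin, take $\alpha=1$ outside a set of small measure, and take a fine mollification. This makes
\[
\int_0^\tau\sup_{\|x\|\leq R}|k(t,x)-\ell(t,x)|\,dt
\]
as small as desired. Since $\ell$ is Lipschitz in $x$ on $\overline B_R$, Gronwall's lemma shows that the choices can be made so that \emph{every} solution under $k$ satisfies
\begin{equation}\label{eq:jump}
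x(0)\in K\quad\Longrightarrow\quad x(\tau)\in B_\rho .
\end{equation}

Now choose $c_1\in(0,c_0)$ and $\beta_1>\beta_0$ such that $\omega$ vanishes on the closure of $D(c_1)$ and on $\{W\geq\beta_1\}$. Under $k_2$, one has $\dot V<0$ on the closure of $D(c_0)$ for $x\neq0$, and $\dot W<0$ on $\{W\geq\beta_0\}$. By periodicity and compactness, there is a time $\tau'$ with the following two properties. Every solution under $k_2$ which starts in $D(c_0)$ lies in $D(c_1)$ once a time $\tau'$ has elapsed. Every solution which starts in $\{W\leq\beta_1\}$ lies in $\{W\leq\beta_0\}$ once a time $\tau'$ has elapsed.

Let $T^*\geq\tau+\tau'$ be a multiple of $T_1$. Use~\eqref{eq:k} on $[0,T^*]$ and extend it periodically. The resulting feedback is continuous and has the asserted smoothness. It equals $k_2$ on each interval $[jT^*+\tau,(j+1)T^*]$.

\medskip\noindent\underline{(2) Uniform stability.}
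At all times $k=k_0$ on $D(c_1)$. This set contains some $\R\times B_r$ and is forward invariant. The origin is therefore uniformly stable, and solutions in $D(c_1)$ tend to it uniformly.

\medskip\noindent\underline{(3) Global uniform convergence.}
At all times $k=k_1$ on $\{W\geq\beta_1\}$. By~\eqref{eq:W}, solutions starting in a compact set are uniformly bounded. They enter $\{W\leq\beta_1\}$ within a uniformly bounded time and remain there.

Let a solution be in this set at time $jT^*$. The choice of $\tau'$ gives $x((j+1)T^*)\in K$. By~\eqref{eq:jump}, the solution is in $D(c_0)$ at time $(j+1)T^*+\tau$. It is then in $D(c_1)$ at time $(j+2)T^*$, and (2) applies.
\end{proof}

\begin{rem}
By Propositions~\ref{prop:nil} and~\ref{prop:lin}, part (a) applies in every dimension under the hypotheses of the theorem in~\cite{MIC03}. Nilpotency and strong controllability alone do not suffice for stabilization. The system $\dot x_1=u$, $\dot x_2=x_1^2+x_1^3$ has both properties, but $x_2$ cannot decrease while $|x_1|<1$. The spectral condition in H1 cannot be omitted either, since $\dot x=x+u$ has no bounded global stabilizer.
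\end{rem}

\begin{rem}\label{rem:an}
If the vector fields are analytic, it is enough to assume the rank condition of H2 at the origin. Indeed, Proposition~\ref{prop:orbit} uses it only there, and Proposition~\ref{prop:forw} does not use it. Together they show that every state can be steered into a neighbourhood of the origin on which $L^0_x=\R^n$. For analytic fields, $\dim L^0_x$ is constant along trajectories~\cite{SUS72}, so H2 follows.
\end{rem}

The local stabilizer can be obtained from open-loop conditions. The origin is \emph{locally continuously reachable in small time} if, for each $T>0$, there is a continuous map $x\mapsto u_x\in L^1((0,T);\R^m)$, defined near $0$, such that $x^o(T,x,u_x)=0$ and $\sup_t|u_x(t)|\to0$ as $x\to0$.

\begin{thm}[Coron~\cite{COR95}; {\cite[Theorem 11.28]{COR07}}]\label{thm:cor}
Let $n\geq4$, let $L_x=\R^n$ at $x=0$, and let the origin be locally continuously reachable in small time. Then, for each $T>0$, there is a $T$-periodic local stabilizer, smooth for $x\neq0$, under which all solutions starting near the origin reach it within time $T$.
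\end{thm}

Continuous reachability is implied by Sussmann's sufficient condition for local controllability~\cite[Theorem 7.3]{SUS87}; see~\cite{COR92b} and~\cite[Section 11.2]{COR07}. A special case of that condition is the following: $L_x=\R^n$ at $x=0$, and each bracket containing $f_0$ an odd number of times and every other $f_i$ an even number of times is, at the origin, a linear combination of shorter brackets.

Another criterion uses controls with a fixed number of pieces, as in the satisficing problem of~\cite{MIC03}. It imposes neither a linear bound nor continuous dependence on the state.
\begin{itemize}
\item[\textbf{(S)}] There is $s\in\N$ such that, for every $\delta>0$, each state in some neighbourhood of the origin can be steered to the origin in time at most $\delta$, by a control bounded by $\delta$ with at most $s$ constant pieces.
\end{itemize}

\begin{prop}\label{prop:S}
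If $\Sigma$ is analytic and satisfies H1, H2 and (S), then the origin is locally continuously reachable in small time.
\end{prop}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{cor}\label{cor:ft}
Let $n\geq4$ and let $\Sigma$ satisfy H1 and H2. Suppose that the origin is locally continuously reachable in small time, as is the case if $\Sigma$ is analytic and satisfies Sussmann's condition or (S). Then, for every $\eps>0$, there is a global stabilizer, bounded by $\eps$ and smooth for $x\neq0$, under which every solution reaches the origin in finite time. The settling time is bounded on compact sets of initial states, uniformly in the initial time.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} to the law $k_0$ of Theorem~\ref{thm:cor}. After a uniformly bounded time, solutions from a compact set stay in an arbitrarily small ball, where $k=k_0$. They vanish at most a time $T$ later.
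\end{proof}

\section{Stabilization of a Simplified Rigid Body Model}
Replacing $\sec x_2$ by $1$ and $\tan x_2$ by $0$ in the rigid body example of~\cite{MIC03} gives the following system on $\R^6$, where $a\neq0$:
\begin{equation}\label{eq:rb}
\begin{aligned}
&\dot x_4=u_1,\qquad \dot x_5=u_2,\qquad \dot x_3=x_4,\qquad \dot x_6=a\,x_4x_5,\\
&\dot x_2=x_5\cos x_3-x_6\sin x_3,\qquad \dot x_1=x_5\sin x_3+x_6\cos x_3 .
\end{aligned}
\end{equation}
In the order displayed, it satisfies H1 with $M_j=0$. It violates Brockett's condition, because $\dot x_3=0$ forces $\dot x_6=0$. With $\partial_i=\partial/\partial x_i$, one has $f_1=\partial_4$, $f_2=\partial_5$, and
\begin{align*}
g_1&=[f_1,f_0]=\partial_3+ax_5\partial_6, &
g_2&=[f_2,f_0]=\sin x_3\,\partial_1+\cos x_3\,\partial_2+ax_4\partial_6,\\
g_3&=[f_1,g_2]=a\,\partial_6, &
g_4&=[g_3,f_0]=a(\cos x_3\,\partial_1-\sin x_3\,\partial_2).
\end{align*}
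These six fields have length at most four and span $\R^6$ everywhere, so H2 holds. The brackets restricted by Sussmann's condition have odd length. Those of length below five reduce to $f_0$, $[f_1,[f_1,f_0]]$ and $[f_2,[f_2,f_0]]$, all of which vanish at the origin. Corollary~\ref{cor:ft} thus yields a continuous periodic feedback of arbitrarily small amplitude which stabilizes~\eqref{eq:rb} globally, with finite settling time.

The conclusion persists if each equation in~\eqref{eq:rb} receives an additional analytic term which depends only on the preceding variables and is $O(\|x\|^4)$ at the origin, whatever its growth at infinity. Such terms preserve H1 and do not affect the values at the origin of brackets of length at most four. Theorem~\ref{thm:cor} and Remark~\ref{rem:an} then supply the remaining hypotheses.

\section{Conclusions}
For systems of dimension at least four satisfying H1 and H2, local and global stabilizability by continuous periodic state feedback are equivalent. The global law can have arbitrarily small amplitude and can retain any given local design, together with its rate of convergence.

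The construction is an existence proof and gives no estimate of the period. The restriction $n\geq4$ enters only in step (5) of the proof of Proposition~\ref{prop:transfer}. Whether the additional integrators can be avoided in dimensions two and three is not settled here.

\appendix
\section{Proof of Proposition~\ref{prop:forw}}\label{app:A}
Call a smooth $T_1$-periodic system $\dot y=a(t,y)$, with $a(t,0)=0$, \emph{strongly stable} if its origin is globally asymptotically stable and its linearization there is exponentially stable. Let $Y(s;t,y)$ be its solution through $y$ at time $t$.

The function $Y$ and all its derivatives in $(t,y)$ decay exponentially as $s\to\infty$, locally uniformly in $(t,y)$. Indeed, each derivative in $y$ solves a linear equation whose matrix approaches that of the stable linearization and whose forcing term, by induction on the order, decays exponentially. Derivatives in $t$ are handled by the identity $\partial_tY=-\partial_yY\,a(t,y)$. Hence
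\begin{equation}\label{eq:Wint}
W(t,y)=\int_t^\infty\big(\|Y\|^2+\|\partial_sY\|^2\big)\,ds
\end{equation}
is smooth and periodic, with $W(t,0)=0$ and $\dot W\leq-\|y\|^2$. Also $\|y\|^2=-2\int_t^\infty Y^{\top}\partial_sY\,ds\leq W$.

In the variables $e=x-\gamma(t)$ and $v=u-\bar u(t)$, system~\eqref{eq:ff} keeps its feedforward form, with periodic coefficients and an equilibrium at $e=0$, $v=0$. Suppose that a smooth periodic law $v=\kappa(t,y)$, with $\kappa(t,0)=0$, makes the subsystem $y=(e_1,\dots,e_{j-1})$ strongly stable. For $j=1$ there is no $y$, and one takes $\kappa=0$, $W=0$. With $z=e_j$ and $v=\kappa+\nu$,
\[
\dot y=a(t,y)+b(t,y)\nu,\qquad \dot z=M_jz+c(t,y)+\tilde b(t,y)\nu,\qquad c(t,0)=0 .
\]
If $M_j$ is Hurwitz, this system is strongly stable with $\nu=0$.

If $M_j$ is skew-symmetric, introduce the smooth periodic change of variable
\[
\zeta=z+\int_t^\infty \exp\big((t-s)M_j\big)\,c\big(s,Y(s;t,y)\big)\,ds .
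\]
It gives $\dot\zeta=M_j\zeta+\beta(t,y)\nu$ with a smooth periodic matrix $\beta$. Put
\[
U=W+\tfrac12\|\zeta\|^2,\qquad q=\big(\partial_yW\,b+\zeta^{\top}\beta\big)^{\top},\qquad
\nu=-\frac{\delta}{d}\,\frac{q}{\sqrt{1+\|q\|^2}} .
\]
Then $U$ is positive definite and proper, and
\begin{equation}\label{eq:U}
\dot U\leq-\|y\|^2-\frac{\delta}{d}\,\frac{\|q\|^2}{\sqrt{1+\|q\|^2}} .
\end{equation}
Along a solution defined on $\R$ with $\dot U\equiv0$, one has $y=0$, $\dot\zeta=M_j\zeta$ and $\zeta^{\top}\beta(t,0)=0$. Since $M_j=-M_j^{\top}$, the row vector $(0,\zeta^{\top})$ solves the adjoint equation of the linearized $(y,\zeta)$-system and annihilates its input matrix. This linearization is controllable on $[0,T_1]$, since it arises from the linearization along $\gamma$ by projection, feedback and a change of variables. Therefore $\zeta=0$, and LaSalle's principle for periodic systems gives global asymptotic stability.

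The second order terms of $U$ and of~\eqref{eq:U} at the origin give the analogous inequality for the linearized closed loop, with a positive definite quadratic function. The same argument shows that this periodic linear system is asymptotically stable, and hence exponentially stable. The first $j$ blocks are thus strongly stable.

After $d$ steps one obtains a smooth periodic law $v(t,e)$, with $v(t,0)=0$ and $|v|\leq\delta$, which makes the whole error system strongly stable. Take $k_1(t,x)=\bar u(t)+v(t,x-\gamma(t))$, and let $W$ be given by~\eqref{eq:Wint} for that system. \hfill$\square$

\section{Proof of Proposition~\ref{prop:S}}\label{app:B}
Use coordinates in which the fields are analytic. For $\pi=(u_{(1)},t_1,\dots,u_{(q)},t_q)$ let
\[
E_q(x,\pi)=\exp(t_qf^{u_{(q)}})\circ\dots\circ\exp(t_1f^{u_{(1)}})\,x,
\]
and define $X_q(\pi)$ by $E_q(X_q(\pi),\pi)=0$. Both maps are analytic. The set
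\[
Z_q=\{\pi\,|\,t_1,\dots,t_q>0,\ E_q(0,\pi)=0,\ \operatorname{rank}\partial_\pi E_q(0,\pi)=n\}
\]
is semianalytic.

Fix $\delta>0$. By Krener's theorem~\cite{KRE74}, the states reachable from $0$ in arbitrarily short time, with at most $n$ constant pieces bounded by $\delta$, form a set with nonempty interior. For short times this set lies in the neighbourhood given by (S). By Sard's theorem, it contains a point $y\neq0$ which is not a critical value of any of $X_1,\dots,X_s$.

By (S), $y=X_{q'}(\pi')$ for some $q'\leq s$ and some $\pi'$ with positive durations and entries bounded by $\delta$. The derivative $\partial_\pi E_{q'}(y,\pi')=-\partial_xE_{q'}(y,\pi')\,DX_{q'}(\pi')$ is onto. Going from $0$ to $y$ and back therefore gives an element of some $Z_q$, with $q\leq n+s$, whose entries are bounded by $\delta$.

Since $\delta$ is arbitrary, $0$ lies in the closure of one of these finitely many sets $Z_q$. The curve selection lemma for semianalytic sets~\cite{LOJ65} gives a continuous curve $\pi(\theta)$, $0\leq\theta\leq1$, with $\pi(0)=0$ and $\pi(\theta)\in Z_q$ for $\theta>0$. Let $P(\theta)$ be the pseudo-inverse of $\partial_\pi E_q(0,\pi(\theta))$, which is continuous for $\theta>0$. By the implicit function theorem and its uniqueness statement, the equation
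\[
E_q\big(x,\pi(\theta)+P(\theta)\xi\big)=0
\]
has a continuous solution $\xi(x,\theta)$, with $\xi(0,\theta)=0$, on a neighbourhood of $\{0\}\times(0,1]$ in $\R^n\times(0,1]$.

Shrink this neighbourhood so that $\|P(\theta)\xi\|<\theta$ and all durations remain positive. It contains a set $\{(x,\theta)\,|\,\theta>0,\ \|x\|\leq g(\theta)\}$, where $g$ is continuous and strictly increasing with $g(0)=0$. For small $x\neq0$ put
\[
\theta=g^{-1}(\|x\|),\qquad \pi_x=\pi(\theta)+P(\theta)\xi(x,\theta).
\]
Then $\pi_x$ is continuous in $x$ and tends to $0$ with $x$. Given $T>0$, its total duration is less than $T$ for small $x$. The corresponding control, extended by zero to $(0,T)$ and taken to be zero for $x=0$, has all the required properties. \hfill$\square$

\end{document}
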